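# Identifiability of Nonparametric Location-Scale Mixtures on Generic Manifolds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In Euclidean space, a nonparametric location-scale mixture does not determine its mixing measure, because signal and noise can be exchanged. The same happens on spheres and planar shape spaces. This article shows that such geometries are exceptional. We consider a compact connected manifold of dimension at least two and Pelletier's kernel with a smooth profile. Bandwidths are bounded away from zero, and the radius of the kernel stays below the injectivity radius. For a Baire generic metric, even within a given conformal class, two mixing measures give the same density if and only if their difference is uniform in the location. In particular, every discrete mixing measure is identified. The distribution of the location remains identified when the profile is unknown and varies with the location, within a compact family of smooth profiles fixed in advance. Posterior consistency for the identified quantities follows under priors with full support. The conclusion fails for every metric if bandwidths may tend to zero or if the profile is triangular. The results are qualitative and give no rates.

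*Key words and phrases.* Non-Euclidean manifold; Location-scale mixture; Identifiability; Deconvolution with unknown noise; Generic metric; Posterior consistency; Planar shape space.

## 1. Introduction

Bhattacharya and Dunson [3] built location and location-scale mixtures on an arbitrary compact Riemannian manifold from the kernel of Pelletier [16], and proved weak posterior consistency for the density. A fitted model also contains a mixing measure and one or more bandwidths, which are naturally read as the signal and the noise level. We ask whether the density determines them.

In Euclidean space the answer is negative. For location-scale mixtures of Gaussians this goes back to Teicher [23]. Le et al. [14] trace the failure, for many kernels, to a differential equation in the parameters. Nguyen and Nguyen [15] characterize the compact parameter sets on which Gaussian mixtures are identifiable, and all of them have empty interior. When the locations are unrestricted, no choice of kernel helps. Convolution is commutative, so the signal and the noise may trade places. Positive results require more structure. For example, Bariletto et al. [1] treat a scale shared by all components, and Gassiat et al. [10] identify an unknown noise distribution when it has independent blocks and the signal satisfies tail and dependence conditions.

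The corresponding literature on manifolds relies on symmetry. Kent [12] treats finite mixtures of directional distributions, and Healy et al. [11] use harmonic analysis to remove known noise on the sphere. Even known noise can destroy information: on compact rank one symmetric spaces, averaging over geodesic balls is not injective for a countable dense set of radii (Ungar [24], Berenstein and Zalcman [2], Provenzano and Savo [18]). Spherical means on general manifolds were studied by Sunada [20]. We know of no identifiability result for nonparametric location-scale mixtures in that generality.

The location-scale model has one ambiguity under every metric. A component whose location is uniformly distributed produces the uniform density, whatever its bandwidth. We prove that, for a generic metric in dimension $d\ge2$, this is the only ambiguity. The assumptions are that the profile is smooth, the bandwidths are bounded away from zero, and the kernel radius is below the injectivity radius. Thus a density in $d$ variables determines, up to this ambiguity, a measure in $d+1$ variables. The location distribution is determined even when the profile is unknown within a fixed compact family. The proof uses Baire's theorem and exhibits no particular metric.

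The argument starts from a theorem of Fort [8]. At a generic metric, any exact cancellation between kernels must persist under small changes of the metric. We then perturb the metric at very short wavelengths. A first perturbation shows that the cancellation takes place separately along each geodesic, which says that a light ray transform vanishes. A second perturbation determines the kernel of that transform. Deriving constraints from the principal symbol of a variation is an idea used by Cekić and Lefeuvre [4] for the X-ray transform, where the relevant operators are elliptic and have finite-dimensional kernels. Our mixing operator is smoothing and its kernel can be infinite-dimensional. From work on the light ray transform we borrow Fourier transformation in time (Feizmohammadi et al. [7]) and the recovery of spacelike singularities (Lassas et al. [13]).

Section 2 states the identifiability theorems, derives posterior consistency and examines the assumptions. Section 3 treats the sphere and the planar shape space. The identifiability theorems are proved in the Appendix, Section 4.

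## 2. Identifiability on a general manifold

Let $M$ be a compact connected smooth manifold without boundary, of dimension $d\ge2$. For a smooth metric $g$, write $d_g$ for the distance, $r_*=r_*(g)$ for the injectivity radius, $V$ for the volume measure and $\bar V=V/V(M)$ for the uniform distribution. For $d_g(\mu,m)<r_*$, let $G_\mu(m)$ be the density of $V$ in normal coordinates at $\mu$. It is smooth, positive and symmetric in $\mu$ and $m$. The space $\mathcal M(X)$ of probabilities on $X$ carries the weak topology.

### 2.1. Mixture models

A *profile* is a continuous function $\kappa\ge0$ on $[0,\infty)$ such that $x\mapsto\kappa(\|x\|)$ is a compactly supported probability density on $\mathbb R^d$. We call it *smooth* if this density is $C^\infty$. If $\kappa$ vanishes on $[\rho,\infty)$ with $\rho<r_*$, Pelletier's kernel is

$$K(m;\mu,\kappa)=\kappa(d_g(m,\mu))/G_\mu(m),$$

taken to be zero when $d_g(m,\mu)\ge\rho$. It is the density of $\exp_\mu(v)$ when $v\in T_\mu M$ has density $\kappa(\|v\|)$. By symmetry,

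$$\int_M K(m;\mu,\kappa)\,V(d\mu)=1.\tag{2.1}$$

DEFINITION 2.1. An *admissible family of range $\rho$* is a set $\Theta$ of smooth profiles vanishing on $[\rho,\infty)$ whose densities form a compact subset of $C^\infty(\mathbb R^d)$.

For $Q\in\mathcal M(M\times\Theta)$, define

$$f(m;Q)=\int K(m;\mu,\kappa)\,Q(d\mu\,d\kappa).\tag{2.2}$$

An observation from (2.2) is a random location $\mu$, moved a random distance $r$ along a geodesic with uniformly distributed direction. The joint law of $(\mu,r)$ is

$$U_Q(d\mu\,dr)=|S^{d-1}|\,r^{d-1}\,dr\int_\Theta\kappa(r)\,Q(d\mu\,d\kappa),\qquad r\ge0.\tag{2.3}$$

We use (2.2) and (2.3) for finite signed measures as well.

The models of [3] arise from a single profile $\mathcal X$ vanishing on $[1/A,\infty)$. Put $\mathcal X_\sigma(r)=\sigma^{-d}\mathcal X(r/\sigma)$ and identify $\sigma$ with $\mathcal X_\sigma$. A measure $Q$ on $M\times(0,Ar_*)$ gives the *location-scale model*. The choice $Q=P\otimes\delta_\sigma$ gives the *location model* $f(m;P,\sigma)$.

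### 2.2. Identifiability

Let $\mathcal G$ be either the space of all smooth metrics on $M$ or one conformal class, with the $C^\infty$ topology. In both cases $\mathcal G$ is a Baire space. The injectivity radius is continuous on $\mathcal G$ (Ehrlich [6]), so $\mathcal G_\rho=\{g\in\mathcal G:r_*(g)>\rho\}$ is open.

DEFINITION 2.2. A statement holds for *generic* $g$ if the metrics for which it fails form a meagre set, that is, a countable union of nowhere dense sets.

The following two theorems are proved in Section 4.

THEOREM 2.1. *Let $\Theta$ be an admissible family of range $\rho$. For generic $g\in\mathcal G_\rho$ the following holds. If $Q,Q'\in\mathcal M(M\times\Theta)$ satisfy $f(\cdot;Q)=f(\cdot;Q')$, then*

$$U_Q-U_{Q'}=V\otimes\eta$$

*for a signed measure $\eta$ of total mass zero. In particular, $Q$ and $Q'$ have the same marginal on $M$.*

THEOREM 2.2. *Let $\mathcal X$ be a smooth profile vanishing on $[1/A,\infty)$. For generic $g\in\mathcal G$ the following holds for every compact interval $I\subset(0,Ar_*)$. Two measures $Q,Q'\in\mathcal M(M\times I)$ satisfy $f(\cdot;Q)=f(\cdot;Q')$ if and only if*

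$$Q-Q'=V\otimes\eta$$

*for a signed measure $\eta$ on $I$ of total mass zero.*

Say that $Q$ has a *uniform component* if $Q\ge V\otimes\eta$ for some nonzero positive measure $\eta$. Discrete measures have none. Neither do measures whose location marginal is singular or vanishes on a nonempty open set.

COROLLARY 2.3. *Let $g$ satisfy the conclusion of Theorem 2.2.*

(1) *Let $I\subset(0,Ar_*)$ be a compact interval of positive length. A measure $Q\in\mathcal M(M\times I)$ is determined by its density within $\mathcal M(M\times I)$ if and only if it has no uniform component.*

(2) *If $f(\cdot;P,\sigma)=f(\cdot;P',\sigma')$ with $\sigma,\sigma'\in(0,Ar_*)$, then $P=P'$. Moreover $\sigma=\sigma'$ unless $P=\bar V$.*

PROOF. If $Q-Q'=V\otimes\eta$ with $\eta\ne0$ of mass zero, then $Q\ge V\otimes\eta^+$ and $\eta^+\neq0$. Conversely, if $Q\ge V\otimes\eta$ with $\eta$ positive and nonzero, replace $\eta$ by a different positive measure of the same mass. By (2.1), the density does not change. This proves (1).

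For (2), we have $P\otimes\delta_\sigma-P'\otimes\delta_{\sigma'}=V\otimes\eta$. Taking marginals gives $P=P'$. If $\sigma\ne\sigma'$, restricting to $M\times\{\sigma\}$ gives $P=\eta(\{\sigma\})V$. □

REMARK 2.1. The exceptional set of metrics depends on $\Theta$, but countably many families can be handled together. For rational $\rho$ and integer $j$, take the profiles of range $\rho$ whose derivatives of each order $n$ are bounded by $j^{n+1}(n!)^j$. Then one generic set of metrics serves for all these families, and they exhaust the profiles of Gevrey class.

### 2.3. Posterior consistency

We say that a posterior *concentrates* at a point if, almost surely, it gives probability tending to one to every neighborhood of that point.

THEOREM 2.4. *Let the observations be iid from a density in the model, and let the prior have full support on the parameter space.*

(1) *Suppose that $g$ satisfies the conclusion of Theorem 2.1 and the parameter space is $\mathcal M(M\times\Theta)$. Then the posterior of the location marginal concentrates at its true value.*

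(2) *Suppose that $g$ satisfies the conclusion of Theorem 2.2 and the parameter space is $\mathcal M(M\times I)$, with $I\subset(0,Ar_*)$ a compact interval. If the true $Q_0$ has no uniform component, the posterior of $Q$ concentrates at $Q_0$.*

(3) *For the same $g$ and $I$, consider the location model with parameter space $\mathcal M(M)\times I$. If $P_0\neq\bar V$, the posterior of $(P,\sigma)$ concentrates at the true $(P_0,\sigma_0)$.*

PROOF. In each case the parameter space is a compact set $\mathcal Q$ of mixing measures, and $Q\mapsto f(\cdot;Q)$ is continuous from $\mathcal Q$ to $C(M)$. Let $Q_0$ be the true measure, $\eta_0$ its second marginal and $f_0$ its density.

The measure $(1-\epsilon)Q_0+\epsilon\bar V\otimes\eta_0$ belongs to $\mathcal Q$ and has density $(1-\epsilon)f_0+\epsilon/V(M)$. On a neighborhood of this measure, $f(\cdot;Q)\ge(1-\epsilon)f_0$, so the Kullback-Leibler divergence is at most $-\log(1-\epsilon)$. Thus every Kullback-Leibler neighborhood of $f_0$ has positive prior probability. By the theorem of Schwartz [19], the posterior of the density concentrates weakly at $f_0$.

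By compactness, every open set containing $\{Q\in\mathcal Q:f(\cdot;Q)=f_0\}$ contains the preimage of a weak neighborhood of $f_0$. Theorem 2.1 and Corollary 2.3 now give the three claims. □

The support condition holds for a Dirichlet process whose base measure has full support. In (3), one adds an independent prior for $\sigma$ with support $I$.

### 2.4. The assumptions on the kernel

PROPOSITION 2.5. *Let $g$ be any smooth metric.*

(1) *For any profile $\mathcal X$ and any $\bar\sigma\in(0,Ar_*)$, every positive continuous density equals $f(\cdot;Q)$ for some $Q\in\mathcal M(M\times(0,\bar\sigma))$ whose location marginal is absolutely continuous.*

(2) *For the triangular profile $\mathcal X(r)\propto(1-r)_+$, the conclusion of Theorem 2.2 fails on every interval $I$ of positive length.*

PROOF. (1) Let $K_\sigma$ be the integral operator with kernel $K(\cdot;\cdot,\sigma)$. For continuous $v$, $K_\sigma v\to v$ uniformly as $\sigma\to0$ ([3], Lemma 9.1). Start with the given density $f_0$. Given a positive continuous $f_j$, choose $\sigma_j<\bar\sigma$ with $|K_{\sigma_j}f_j-f_j|\le f_j/2$, and put $f_{j+1}=f_j-\frac12K_{\sigma_j}f_j$. Then $0<f_{j+1}\le\frac34f_j$, so $f_0=\frac12\sum_jK_{\sigma_j}f_j$. Take $Q=\frac12\sum_j(f_jV)\otimes\delta_{\sigma_j}$.

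(2) Let $w_1,w_2$ be smooth probability densities supported in disjoint subintervals of $I$, and put $K_i=\int K_\sigma w_i(\sigma)\,d\sigma$. The kernel of $K_i$ is smooth off the diagonal. Near the diagonal it equals $(a_i-b_id_g)/G$ with $b_i>0$. Away from the origin, the Fourier transform of $\|x\|$ is a nonzero multiple of $\|\xi\|^{-d-1}$. Hence $K_i$ is an elliptic pseudodifferential operator, and its range in $C^\infty(M)$ has finite codimension.

It follows that $K_1v_1=K_2v_2$ for some nonzero pair of real smooth functions with $\int v_1\,dV=0$. Then also $\int v_2\,dV=0$. For small $\epsilon$, the two probabilities $(1+\epsilon v_i)\bar V\otimes w_i\,d\sigma$ give the same density, and their difference is not of the form $V\otimes\eta$. □

Applying (1) to a positive finite mixture shows that, without a lower bound on the bandwidth, even the location marginal is not identified.

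## 3. Application to the unit sphere and the planar shape space

Let $M$ be the sphere $S^d$, $d\geq 1$, or the planar shape space $\Sigma_2^k=\mathbb CP^{k-2}$, $k\ge3$, with its standard metric. Both assertions of Corollary 2.3(2) fail there. The arguments are classical, and the second is the one behind the exceptional radii of [24] and [2].

PROPOSITION 3.1. *Let $\mathcal X$ be any profile, and let $M$ carry its standard metric.*

(1) *For $\mu\in M$ and distinct $\sigma,\sigma'\in(0,Ar_*)$, put $P=K(\cdot;\mu,\sigma')V$ and $P'=K(\cdot;\mu,\sigma)V$. Then $P\neq P'$, but $f(\cdot;P,\sigma)=f(\cdot;P',\sigma')$.*

(2) *If the Fourier transform of $\mathcal X(\|x\|)$ takes a negative value, there are arbitrarily small $\sigma$ for which $P\mapsto f(\cdot;P,\sigma)$ is not injective.*

PROOF. Any two points of $M$ are exchanged by an isometry, so the invariant kernel of $K_\sigma K_{\sigma'}$ is symmetric. Each factor is symmetric too, and hence $K_\sigma K_{\sigma'}=K_{\sigma'}K_\sigma$. Since $P$ and $P'$ have different supports, this proves (1).

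On the $l$th eigenspace of the Laplacian, $K_\sigma$ is multiplication by

$$e_l(\sigma)=\int_{\mathbb R^d}\mathcal X(\|v\|)\,z_l(\sigma\|v\|)\,dv,$$

where $z_l$ is the zonal function with $z_l(0)=1$. Put $n_l=l$ on the sphere and $n_l=2l$ on $\Sigma_2^k$. By the Mehler-Heine formula ([21], Theorem 8.1.1), $e_l(t/n_l)$ converges to the Fourier transform of $\mathcal X(\|x\|)$ at radius $t$. Choose $t$ where that transform is negative. Since $e_l(0)=1$, the function $e_l$ has a zero in $(0,t/n_l)$ for large $l$. At that bandwidth, adding a small eigenfunction to the uniform mixing density leaves the mixture unchanged. □

Every metric on the circle is standard up to scale, so the condition $d\ge2$ in Section 2 is necessary. Part (1) and its proof also apply to the Complex Watson kernel of [3], for which $P\ne P'$ because the concentrations differ.

Taking $\mathcal G$ to be the conformal class of the standard metric gives the following.

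COROLLARY 3.2. *Let $g$ be the standard metric on $S^d$, $d\ge2$, or on $\Sigma_2^k$, $k\geq3$, and let $\mathcal X$ be a smooth profile. Every $C^\infty$ neighborhood of zero contains a function $h$ such that the metric $e^{2h}g$ satisfies the conclusions of Theorem 2.2, Corollary 2.3 and Theorem 2.4(2),(3).*

Thus an arbitrarily small distortion of shape distances makes the signal and the bandwidth identifiable. It need not make them easy to estimate. As $h\to0$, the two densities corresponding to Proposition 3.1(1) become uniformly close.

## 4. Appendix

### 4.1. Preliminaries

Let $SM$ be the unit tangent bundle of $g$, with projection $\pi$, fibers $S_x$ and surface measure $d\theta$ on the fibers. The geodesic flow $\phi_t$ preserves $V(dx)\,d\theta$. Its generator is denoted by $\Gamma$. For a function $F$ on $SM$, let $\nabla^vF(x,\theta)\in T_xM$ be the gradient along $S_x$, which is orthogonal to $\theta$.

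The first lemma is a form of Fort's theorem [8].

LEMMA 4.1. *Let $B$ be a compact metric space, and let $Z\subset\mathcal G_\rho\times B$ be closed with nonempty sections $Z(g)$. For generic $g$, whenever $b\in Z(g)$ and $g_n\to g$, there are $b_n\in Z(g_n)$ with $b_n\to b$.*

PROOF. Let $B_j$ be the closures of the members of a countable base of $B$. By compactness, $F_j=\{g:Z(g)\cap B_j\ne\emptyset\}$ is closed, so its boundary is nowhere dense. Suppose that $g$ lies in none of these boundaries. If $b\in Z(g)\cap B_j$, then $g$ is interior to $F_j$, and $Z(g_n)$ eventually meets $B_j$. Such $B_j$ can be chosen with arbitrarily small diameter. □

We call such a metric *stable* for $Z$.

All our perturbations have the form $g_q=(1-q)^{-2}g$, with $q\in C^\infty(M)$ and $|q|\le1/2$. Record a unit speed geodesic of $g_q$ by its position $x$ and its $g$-unit direction $\theta$. The formula for the conformal change of the connection gives

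$$\dot x=(1-q)\theta,\qquad D\theta/dt=\nabla q-\langle\nabla q,\theta\rangle\theta .$$

The resulting flow $\phi^q_t$ on $SM$ therefore has generator $\Gamma+Y_q$, where

$$Y_qF=-q\,\Gamma F+\langle\nabla q,\nabla^vF\rangle.\tag{4.1}$$

This operator is linear in $q$. The measure $d\theta$ on directions is the same for $g$ and $g_q$.

LEMMA 4.2. *Uniformly for $r$ in a bounded interval,*

$$F\circ\phi^q_r=F\circ\phi_r+\int_0^r\{Y_q(F\circ\phi_{r-t})\}\circ\phi_t\,dt+O\big(\|q\|_{C^2}^2\|F\|_{C^2}\big).$$

PROOF. Differentiating $F\circ\phi_{r-t}\circ\phi^q_t$ in $t$ gives an exact identity, with $\phi_t^q$ in place of $\phi_t$ under the integral. The function in braces has $C^1$ norm $O(\|q\|_{C^2}\|F\|_{C^2})$. By Gronwall's inequality, the two flows are within $O(\|q\|_{C^1})$ of each other. □

### 4.2. Cancellation along each geodesic

Fix an admissible family $\Theta$ of range $\rho$. For $\psi\in C^\infty(M)$, define a continuous function on $M\times\Theta$ by

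$$T_g\psi(x,\kappa)=\int_MK(y;x,\kappa)\psi(y)\,V(dy)=\int_0^\rho\kappa(r)r^{d-1}\int_{S_x}\psi(\pi\phi_r(x,\theta))\,d\theta\,dr.\tag{4.2}$$

For $g_q$, the last expression holds with $\phi^q_r$ in place of $\phi_r$. A signed measure $\nu$ satisfies $f(\cdot;\nu)=0$ exactly when $\int T_g\psi\,d\nu=0$ for all $\psi$. For $0<d_g(x,p)<r_*$, let $\omega_x(p)\in S_p$ be the direction in which the minimizing geodesic from $x$ arrives at $p$.

Fix $g\in\mathcal G_\rho$ and $y\in M$, and use normal coordinates $u$ at $y$. Let $\Psi$ be a real Schwartz function on $\mathbb R^d$ with $\hat\Psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Let $H$ be a real even Schwartz function with $\hat H=1$ on the support of $\hat\Psi$. Then

$$\int H(u)\Psi(u+v)\,du=\Psi(v).\tag{4.3}$$

Take a smooth cutoff $\chi$ supported in the chart and equal to one near $y$, and put

$$q_\delta(u)=\chi(u)H(u/\delta),\qquad\psi_\delta(u)=\delta^{-d}\chi(u)\Psi(u/\delta),\qquad 0<\delta\le1.$$

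LEMMA 4.3. (1) *For every $N$, $\|T_g\psi_\delta\|_\infty=O(\delta^N)$.*

(2) *There are uniformly bounded functions $D_\delta$ on $M\times\Theta$ such that, for $g'=g_{\epsilon q_\delta}$,*

$$T_{g'}\psi_\delta=T_g\psi_\delta+\epsilon D_\delta+O(\epsilon^2\delta^{-d-6}).$$

*As $\delta\to0$, uniformly outside any neighborhood of $\{y\}\times\Theta$,*

$$D_\delta(x,\kappa)\to K(y;x,\kappa)\,\Omega(\omega_x(y)),\qquad\text{where }\ \Omega(\omega)=2\Psi(0)-\int_0^\infty s\,\Delta\Psi(s\omega)\,ds.$$

PROOF. The functions $K(\cdot;x,\kappa)$ are bounded in every $C^j(M)$, uniformly in $(x,\kappa)$, and all moments of $\Psi$ vanish. Taylor's formula gives (1).

Apply Lemma 4.2 to (4.2), using $\|q_\delta\|_{C^2}=O(\delta^{-2})$ and $\|\psi_\delta\|_{C^2}=O(\delta^{-d-2})$. This gives the expansion in (2). In its linear term substitute $r=t+s$ and $p=\exp_x(t\theta)$, so that $V(dp)=t^{d-1}G_x(p)\,dt\,d\theta$. We obtain

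$$D_\delta(x,\kappa)=\int_{t<\rho}\int_0^{\rho-t}\frac{\kappa(t+s)(t+s)^{d-1}}{t^{d-1}G_x(p)}\;d\psi_\delta\big(-q_\delta(p)\dot\gamma(s)+J(s)\big)\,ds\,V(dp).\tag{4.4}$$

Here $t=d_g(x,p)$, and $\gamma$ is the geodesic from $p$ with direction $\omega=\omega_x(p)$. The Jacobi field $J$ along $\gamma$ has $J(0)=0$ and $J'(0)=\nabla^\perp q_\delta(p)$, where $\perp$ denotes the component orthogonal to $\omega$.

We have $|J(s)|\le Cs|\nabla q_\delta(p)|$. Since $s<r_*$, we also have

$$s=d_g(p,\gamma(s))\le d_g(p,y)+d_g(\gamma(s),y).$$

Finally, $1+s/t\le(1+s/\delta)(1+\delta/t)$. By the rapid decay of $H$ and $\Psi$, the integrand in (4.4) is therefore bounded, for every $N$, by

$$C_N\,\delta^{-d-1}(1+\delta/t)^{d-1}\big(1+d_g(p,y)/\delta\big)^{-N}(1+s/\delta)^{-N}.\tag{4.5}$$

Integrating separately over $t<\delta$ and $t\ge\delta$ shows that $D_\delta$ is uniformly bounded.

Now suppose that $d_g(x,y)\ge\epsilon_0>0$. By (4.5), the region $d_g(p,y)>\epsilon_0/2$ contributes $o(1)$ uniformly. On the remaining region $t\ge\epsilon_0/2$. Put $p=\exp_y(\delta u)$ and replace $s$ by $\delta s$. For bounded $(u,s)$, the fraction in (4.4) tends to $K(y;x,\kappa)$. Moreover $\gamma(\delta s)$ has coordinates $\delta(u+s\omega)+O(\delta^2)$, where now $\omega=\omega_x(y)$, and $J(\delta s)\to s\nabla^\perp H(u)$. These limits are uniform in $(x,\kappa)$ wherever the integrand is nonzero, because $\rho<r_*$.

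With (4.5) as a dominating function, $D_\delta$ converges to $K(y;x,\kappa)$ times

$$\int_0^\infty\!\!\int_{\mathbb R^d}\big\{-H(u)\,\omega+s\nabla^\perp H(u)\big\}\cdot\nabla\Psi(u+s\omega)\,du\,ds.$$

By (4.3) and integration by parts in $u$, this equals

$$-\int_0^\infty\partial_\omega\Psi(s\omega)\,ds-\int_0^\infty s\,(\Delta-\partial_\omega^2)\Psi(s\omega)\,ds=\Omega(\omega).\qquad\square$$

Call a compactly supported finite signed measure $U$ on $M\times\mathbb R$ *invisible* if

$$\int\!\!\int_{S_x}F(\phi_{-r}(x,\theta))\,d\theta\;U(dx\,dr)=0\qquad\text{for all }F\in C(SM).\tag{4.6}$$

PROPOSITION 4.4. *For generic $g\in\mathcal G_\rho$, the measure $U_\nu$ is invisible for every finite signed measure $\nu$ on $M\times\Theta$ with $f(\cdot;\nu)=0$.*

PROOF. Let $B$ be the unit ball of signed measures on $M\times\Theta$, which is compact and metrizable in the weak-star topology. Let $Z(g)=\{\nu\in B:f(\cdot;\nu)=0\}$ under the metric $g$. Since $g\mapsto T_g\psi$ is continuous into $C(M\times\Theta)$, the set $Z$ is closed.

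Let $g$ be stable for $Z$, and let $\nu\in Z(g)$ have total variation one. Fix $y$ with $|\nu|(\{y\}\times\Theta)=0$, which excludes only countably many points. Fix $\Psi$ as above.

By Lemma 4.3(1), choose $\delta_n\le1/n$ with $\|T_g\psi_{\delta_n}\|_\infty\le\delta_n^{n+1}$. Put $\epsilon_n=\delta_n^n$ and $g_n=g_{\epsilon_nq_{\delta_n}}$. Since $\|\epsilon_nq_{\delta_n}\|_{C^j}\le C_j\delta_n^{n-j}$ for each $j$, we have $g_n\to g$. Lemma 4.3(2) gives

$$\big\|\epsilon_n^{-1}T_{g_n}\psi_{\delta_n}-D_{\delta_n}\big\|_\infty\to0.$$

By stability there are $\nu_n\in Z(g_n)$ with $\nu_n\to\nu$. They annihilate $T_{g_n}\psi_{\delta_n}$, so $\int D_{\delta_n}\,d\nu_n\to0$.

Every weak limit point of $|\nu_n|$ dominates $|\nu|$ and has mass at most one. Hence $|\nu_n|\to|\nu|$, and small neighborhoods of $\{y\}\times\Theta$ have small $|\nu_n|$-mass for all large $n$. We may therefore pass to the limit using Lemma 4.3(2). The result is

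$$\int_{S_y}\Omega\,d\alpha_y=0,$$

where $\alpha_y$ is the image of $K(y;x,\kappa)\,\nu(dx\,d\kappa)$ under $(x,\kappa)\mapsto\omega_x(y)$. The total mass of $\alpha_y$ is $f(y;\nu)=0$, so the constant term of $\Omega$ drops out.

Let $\Lambda$ be the image of $s\,ds\,\alpha_y(d\omega)$, $s>0$, under $(s,\omega)\mapsto s\omega$. This is a tempered distribution on $\mathbb R^d$, and we have shown that $\int\Delta\Psi\,d\Lambda=0$ for every $\Psi$ as above. Thus $\hat\Lambda$ is supported at the origin, and $\Lambda$ is a polynomial. It is also homogeneous of degree $2-d$. For $d>2$ it must vanish. For $d=2$ it is constant, and it vanishes because the unit ball has mass $\frac12\alpha_y(S_y)=0$.

Hence $\alpha_y=0$ for all but countably many $y$. Integrate $F(y,-\omega)$ against $\alpha_y(d\omega)V(dy)$, and write $y$ in polar coordinates about $x$. Reversing the direction $\theta$ gives (4.6) for $U_\nu$. □

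### 4.3. Invisible measures

For a function $u$ on $M\times\mathbb R$ with compact support, the light ray transform is

$$L_gu(y,\theta,s)=\int_{\mathbb R}u(\exp_y(t\theta),s+t)\,dt.$$

Because the flow preserves $V(dx)\,d\theta$, a measure with continuous density $u$ is invisible exactly when $L_gu=0$. We write $\hat u(x)=\int e^{-i\tau r}u(x,r)\,dr$ for the Fourier transform in the last variable, at a frequency $\tau\in\mathbb R$.

We use the following standard fact (Dairbekov et al. [5], Appendix B; see also Frigyik et al. [9]). Let $b\in C^\infty(SM\times\mathbb R)$ vanish for $|t|\ge\rho_1$, where $\rho_1<r_*$. Then

$$\mathcal I_bv(y)=\int_{S_y}\int_{\mathbb R}b(y,\theta,t)\,v(\exp_y(t\theta))\,dt\,d\theta$$

is a classical pseudodifferential operator of order $-1$, with principal symbol

$$\frac{2\pi}{|\xi|}\int_{S_y\cap\xi^\perp}b(y,\theta,0)\,d\theta.\tag{4.7}$$

For $d=2$ the integral is a sum over two points. By the closed graph theorem, for each $j$ the norm of $\mathcal I_b:H^j\to H^{j+1}$ between Sobolev spaces is at most $C\|b\|_{C^l}$ for some $l$. Among those $b$ with $b(\cdot,\cdot,0)=0$, a bound of the same form holds for $H^j\to H^{j+2}$.

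Fix $g\in\mathcal G_\rho$ and $e>0$ with $\rho+2e<r_*$. Let $a_0\in C_c^\infty((-2e,\rho+2e))$ equal one on $[-e,\rho+e]$, and put $a(s)=a_0(s)e^{-i\tau s}$. For $c\in C^\infty(SM)$ and $u$ supported in $M\times[0,\rho]$, define

$$\begin{aligned}\mathcal B_cu(y)&=\int_{S_y}\int c(y,\theta)\,a(s)\,L_gu(y,\theta,s)\,ds\,d\theta\\&=\int_{S_y}\iint c(y,\theta)\,a(r-t)\,u(\exp_y(t\theta),r)\,dr\,dt\,d\theta.\end{aligned}$$

Only $|t|<\rho+2e$ contributes. Let $\beta\in C_c^\infty((-e,e))$ equal one near zero. On its support, $a(r-t)=e^{-i\tau r}e^{i\tau t}$ for $r\in[0,\rho]$. Splitting the integral with $\beta(t)$ and $1-\beta(t)$ gives

$$\mathcal B_cu=\mathcal N_c\hat u+\mathcal S_cu,\qquad\mathcal N_c=\mathcal I_b\ \text{ with }\ b=c(y,\theta)\beta(t)e^{i\tau t}.\tag{4.8}$$

The operator $\mathcal S_c$ has a smooth kernel, each derivative of which grows at most polynomially in $\tau$. By (4.7), $\mathcal N_1$ is elliptic of order $-1$. If $c$ is odd in $\theta$, then $\mathcal N_c$ has order $-2$.

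LEMMA 4.5. *Let $U$ be invisible and supported in $M\times[0,\rho]$, with $\rho<r_*$. For $w\in C_c^\infty(\mathbb R)$, the convolution $U*w$ in the last variable has a smooth density $u$, and $L_gu=0$.*

PROOF. The identity (4.8) extends to measures by duality. For $\psi\in C^\infty(M)$, the pairing of $\mathcal B_1U$ with $\psi$ is the left side of (4.6) with $F=\int a(s)\,\psi\circ\pi\circ\phi_s\,ds$. Hence $\mathcal N_1\hat U=-\mathcal S_1U$.

Let $\mathcal N$ denote $\mathcal N_1$ at $\tau=0$. The difference $\mathcal N_1-\mathcal N$ has weight $\beta(t)(e^{i\tau t}-1)$, which vanishes at $t=0$. It therefore maps $H^j$ to $H^{j+2}$, with norm growing at most polynomially in $\tau$. Elliptic regularity for $\mathcal N$ gives

$$\|\hat U\|_{H^{j+1}}\le C_j(1+|\tau|)^{C_j}\big(1+\|\hat U\|_{H^j}\big).$$

The norm $\|\hat U\|_{H^{-d}}$ is bounded in $\tau$. By induction, every Sobolev norm of $\hat U$ grows at most polynomially. Since $\hat w$ decreases rapidly, $U*w$ is smooth. Finally, (4.6) is preserved by translation in $r$, so $U*w$ is invisible. □

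LEMMA 4.6. *For generic $g\in\mathcal G$, every smooth function whose Hessian is a pointwise multiple of $g$ is constant.*

PROOF. By a theorem of Tashiro [22] (see also [17], Section 5.7), a compact connected manifold carrying a nonconstant real function of this kind is, outside two points, isometric to a warped product $dr^2+w(r)^2g_{S^{d-1}}$. Its scalar curvature $\mathrm{Sc}$ and the function $\Delta\mathrm{Sc}$ then depend only on $r$, so $d\,\mathrm{Sc}\wedge d\Delta\mathrm{Sc}\equiv0$.

Failure of this identity is an open condition. To see that it is dense, fix $p\in M$ and recall that $e^{2h}g$ has scalar curvature

$$e^{-2h}\{\mathrm{Sc}-2(d-1)\Delta h-(d-1)(d-2)|\nabla h|^2\}.$$

A function $h=O(d_g(\cdot,p)^3)$ changes $d\,\mathrm{Sc}(p)$ by $-2(d-1)\,d\Delta h(p)$. A small such $h$ therefore makes $d\,\mathrm{Sc}(p)\ne0$. A further $h=O(d_g(\cdot,p)^5)$ preserves this covector and changes $d\Delta\mathrm{Sc}(p)$ by $-2(d-1)\,d\Delta^2h(p)$. A small such $h$ makes the two covectors independent. □

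PROPOSITION 4.7. *For generic $g\in\mathcal G_\rho$, every real smooth function $u(x,r)$ supported in $M\times[0,\rho]$ with $L_gu=0$ is independent of $x$.*

PROOF. For $l\ge1$, consider the real smooth functions supported in $M\times[0,\rho]$ with $C^{l+1}$ norm at most one, relative to a fixed background metric. Their closure $B_l$ in $C^l$ is compact. The sets $Z_l(g)=\{u\in B_l:L_gu=0\}$ are the sections of a closed set. Let $g$ be stable for every $Z_l$ and satisfy Lemma 4.6.

Given $u$ as in the statement, put

$$W(y,\theta,s)=\int_0^\infty u(\pi\phi_t(y,\theta),s+t)\,dt.$$

This function is smooth and vanishes for $s\ge\rho$. It also vanishes for $s\le0$, because $L_gu=0$. It satisfies

$$(\partial_s+\Gamma)W=-u.\tag{4.9}$$

Fix $\tau\ne0$ and a weight $c$ that is odd in $\theta$.

*Step 1: a smoothing operator.* Let $\mathcal P$ be $\mathcal N_c$ composed with a parametrix of $\mathcal N_1$. It has order $-1$, and $\mathcal N_c-\mathcal P\mathcal N_1$ is smoothing. By (4.8), the operator

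$$\mathcal A=\mathcal B_c-\mathcal P\mathcal B_1$$

maps bounded sets of continuous functions supported in $M\times[0,\rho]$ to bounded subsets of $C^\infty(M)$.

*Step 2: the effect of a perturbation.* For a function $W'$ supported in $SM\times[0,\rho]$, define

$$\mathcal D_c[W']q(y)=\int_{S_y}\int c(y,\theta)\,(Y_qW'_t)(\phi_t(y,\theta))\,dt\,d\theta,\qquad W'_t=\int a(r-t)W'(\cdot,r)\,dr.$$

By (4.1), this is a finite sum of operators $\mathcal I_b$ composed with differential operators of order at most one acting on $q$. For smooth $W'$ it therefore has order zero. For some $l$, its norm on $L^2$ is at most $C\|W'\|_{C^l}$, and this bound extends to $W'\in C^l$ by approximation. Fix an $l$ that serves for both $\mathcal D_c$ and $\mathcal D_1$, and rescale $u$ so that $u\in B_l$.

Since $W_0=\hat W$, formula (4.7) shows that $\mathcal D_c[W]$ has principal symbol

$$p(y,\xi)=\frac{2\pi i}{|\xi|}\int_{S_y\cap\xi^\perp}c(y,\theta)\,\langle\xi,\nabla^v\hat W(y,\theta)\rangle\,d\theta.\tag{4.10}$$

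Suppose that $q_n\to0$ in $C^\infty(M)$. By stability, there are $u_n\in Z_l(g_{q_n})$ with $u_n\to u$ in $C^l$. Define $W_n$ from $u_n$ using the flow $\phi^{q_n}_t$. Then $W_n$ is supported in $SM\times[0,\rho]$, $W_n\to W$ in $C^l$, and

$$(\partial_s+\Gamma)W_n+Y_{q_n}W_n=-u_n.$$

Integrate this identity along the curves $t\mapsto(\phi_t(y,\theta),s+t)$ of the unperturbed flow. The first term integrates to zero. Hence $\mathcal B_cu_n=-\mathcal D_c[W_n]q_n$, and likewise for the weight $1$. Consequently

$$\mathcal Au_n=-\big(\mathcal D_c[W_n]-\mathcal P\mathcal D_1[W_n]\big)q_n.\tag{4.11}$$

*Step 3: the symbol vanishes.* Take real smooth functions $\zeta,\ell$ on $M$ with $d\ell\neq0$ on the support of $\zeta$. By Step 1 and integration by parts, we can choose $\lambda_n\ge n$ such that

$$\sup_{v\in B_l}\big|\langle\mathcal Av,\zeta e^{i\lambda_n\ell}\rangle_{L^2}\big|\le\lambda_n^{-n-1}.$$

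Put $q_n=\lambda_n^{-n}\zeta\cos(\lambda_n\ell)$, which tends to zero in $C^\infty(M)$. Pair (4.11) with $\lambda_n^n\zeta e^{i\lambda_n\ell}$. The left side tends to zero.

On the right side we may replace $W_n$ by $W$, by the norm bound of Step 2. The operator $\mathcal P\mathcal D_1[W]$ has order $-1$ and contributes $O(\lambda_n^{-1})$. Moreover

$$\mathcal D_c[W](\zeta e^{\pm i\lambda\ell})=p(\cdot,\pm d\ell)\,\zeta e^{\pm i\lambda\ell}+O(\lambda^{-1}).$$

The term with the minus sign oscillates and disappears in the limit. We conclude that $\int\zeta^2p(y,d\ell)\,V(dy)=0$. Since $\zeta$ and $\ell$ are arbitrary, $p\equiv0$.

*Step 4: parity.* Write $\hat W=\hat W^++\hat W^-$ for the even and odd parts in $\theta$. As functions with values in $T_yM$, the gradient $\nabla^v\hat W^+$ is odd and $\nabla^v\hat W^-$ is even. Thus only $\hat W^+$ contributes to (4.10).

Given $(y,\xi)$, extend $\xi$ to a vector field and take $c$ to be the complex conjugate of $\langle\xi,\nabla^v\hat W^+\rangle$. Then $p(y,\xi)=0$ gives $\langle\xi,\nabla^v\hat W^+(y,\theta)\rangle=0$ for all $\theta\perp\xi$. As $\xi$ is arbitrary, $\nabla^v\hat W^+=0$. The spheres $S_y$ are connected because $d\ge2$, so $\hat W^+=h\circ\pi$ for a smooth complex function $h$ on $M$.

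By (4.9), $(i\tau+\Gamma)\hat W=-\hat u$. The operator $\Gamma$ reverses parity, so the odd and even parts of this equation are

$$i\tau\hat W^-+\Gamma h=0,\qquad i\tau h+\Gamma\hat W^-=-\hat u.$$

Eliminating $\hat W^-$ gives

$$\operatorname{Hess}h(\theta,\theta)=\Gamma^2h=i\tau(\hat u+i\tau h).$$

The right side does not depend on $\theta$. By Lemma 4.6, applied to the real and imaginary parts, $h$ is constant. Hence $\hat u=-i\tau h$ is constant on $M$. This holds for every $\tau\ne0$, and Fourier inversion finishes the proof. □

### 4.4. Proofs of Theorems 2.1 and 2.2

PROOF OF THEOREM 2.1. Discard the meagre set of Proposition 4.4, and those of Proposition 4.7 for all rational ranges. Let $g\in\mathcal G_\rho$ be any remaining metric, and put $\nu=Q-Q'$. By Proposition 4.4, $U_\nu$ is invisible.

Choose a rational $\rho'\in(\rho,r_*)$ and a smooth probability density $w$ supported in $(0,\rho'-\rho)$. By Lemma 4.5 and Proposition 4.7 with range $\rho'$, the density of $U_\nu*w$ is independent of $x$. Letting $w$ tend to the point mass at zero gives

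$$\int\psi(x)\,b(r)\,U_\nu(dx\,dr)=0\tag{4.12}$$

for all continuous $b$ and all continuous $\psi$ with $\int\psi\,dV=0$. Hence $U_\nu=V\otimes\eta$. The mass of $\eta$ is zero because $U_Q$ and $U_{Q'}$ are probabilities. Their marginals on $M$ are those of $Q$ and $Q'$, which therefore agree. □

PROOF OF THEOREM 2.2. For a compact interval $I\subset(0,\infty)$, the family $\{\mathcal X_\sigma:\sigma\in I\}$ is admissible of range $\max I/A$. Discard the meagre sets of Theorem 2.1 for all intervals with rational endpoints. Every compact subinterval of $(0,Ar_*)$ lies in such an interval that is still contained in $(0,Ar_*)$.

For a remaining metric, suppose that $f(\cdot;Q)=f(\cdot;Q')$, and put $\nu=Q-Q'$. Taking $b(r)=r^j$ in (4.12) and using (2.3), we obtain

$$\Big(\int_0^\infty\mathcal X(r)\,r^{d-1+j}\,dr\Big)\int\psi(x)\,\sigma^j\,\nu(dx\,d\sigma)=0,\qquad j=0,1,2,\dots,$$

whenever $\int\psi\,dV=0$. The first factor is positive. Polynomials are dense in $C(I)$, so $\nu=V\otimes\eta$, and $\eta$ has mass zero. The converse follows from (2.1). □
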